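# A Short Derivation of the Minimax Linear Unbiased Randomized Response Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chai and Nayak (2019) found a minimax randomized response strategy for linear unbiased estimation of multinomial probabilities, under local differential privacy and squared error loss. We give a short, self-contained proof of their theorem. Unbiasedness fixes one inner product between the estimator and the design, privacy bounds the length of the design's factor, and the Cauchy–Schwarz inequality gives the exact lower bound. The same inner product shows that a subset design attains the bound. The proof uses no eigenvalues, no optimal estimator for a general design and no preliminary reduction of the class of designs. It also shows that, for finite output spaces and unbiased estimation, neither nonlinear estimators nor sequential interaction can lower the minimax risk.

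**Key words and Phrases:** Cauchy–Schwarz inequality; local differential privacy; minimax risk; sequential interaction; subset design; unbiased estimation.

## 1. Introduction

Randomized response (RR), which goes back to Warner (1965), protects a survey participant by releasing a random output in place of the true answer. Suppose the answer $X$ takes the values $1,\ldots,k$, where $k\ge2$, with unknown probabilities $\pi=(\pi_1,\ldots,\pi_k)'$. Let the output $Z$ take the values $1,\ldots,m$. An RR *design* is the $m\times k$ matrix $P$ with entries $p_{ij}=\Pr(Z=i\mid X=j)$, so each column adds to 1. Any finite $m$ is allowed. We omit outputs that never occur, so no row is zero.

**Definition 1.1.** Let $\gamma=e^\epsilon>1$. A design $P$ provides $\epsilon$-*local differential privacy* (LDP) if
$$p_{ij}\le\gamma\,p_{il}\qquad\text{for all } i,j,l. \tag{1.1}$$
The class of these designs is denoted by $\mathcal C_\gamma$.

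Wang et al. (2016) and Ye and Barg (2018) proposed LDP designs whose output is a subset of the categories of a fixed size. Ye and Barg (2017) showed that, with the right size, such a design is asymptotically minimax under squared error loss. Chai and Nayak (2019), hereafter CN, proved in their main result, Theorem 3.3, that it is exactly minimax for linear unbiased estimation. Park et al. (2024) and Pan (2026) obtained optimality among all unbiased estimators, and Shvets (2026) treated the corresponding problem under a Rényi divergence constraint.

The proof in CN first finds the best estimator, at the uniform distribution, for each design. Its risk involves the trace of an inverse matrix, which must then be minimized over designs. We avoid both steps by using just one scalar consequence of the $k^2$ equations of unbiasedness. That equation gives the lower bound for every strategy. By symmetry, it also suffices to verify unbiasedness of the optimal one.

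Section 2 states the problem. Section 3 gives the complete proof and then compares it with earlier arguments. Section 4, which is not needed for that proof, extends the result to nonlinear unbiased estimators and interactive mechanisms. We close with some remarks in Section 5.

## 2. The Minimax Criterion

Suppose $n$ true values are drawn independently from $\pi$ and randomized independently by $P$. The outputs have distribution $\lambda=P\pi$, and we write $\hat\lambda$ for their vector of relative frequencies. A linear estimator has the form $L\hat\lambda$, where $L$ is a $k\times m$ matrix with columns $\ell_1,\ldots,\ell_m$. It is the average of $n$ independent copies of $\ell_Z$, and it is unbiased for all $\pi$ exactly when $LP=I$.

Let $\mathbf 1$ be the $k$-vector of ones and let $u=\mathbf 1/k$ be the uniform distribution. When $LP=I$, the vector $\ell_Z$ has mean $\pi$. So, the normalized risk of the *strategy* $(P,L)$ is
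$$R(P,L;\pi)=nE_\pi\|L\hat\lambda-\pi\|^2=\sum_{i}\lambda_i\|\ell_i-u\|^2-\|\pi-u\|^2. \tag{2.1}$$
The problem is to minimize $\sup_\pi R(P,L;\pi)$ subject to $P\in\mathcal C_\gamma$ and $LP=I$.

**Remark 2.1.** Relying on an admissibility theorem, CN work in a subclass $\mathcal C^1_\gamma\subset\mathcal C_\gamma$. It consists of the designs of rank $k$ in which no two rows are proportional and each row takes exactly two values, with ratio $\gamma$. We shall solve the problem over both classes, without using admissibility.

## 3. Derivation of the Minimax Strategy

Write the $i$th row of $P$ as a column vector $p_i$, and let $\mu_i=u'p_i>0$ be the average of its entries. Define $w_i$ by
$$p_i=\mu_i(\mathbf 1+w_i),\qquad\text{so that}\quad u'w_i=0. \tag{3.1}$$
Here $(\mu_1,\ldots,\mu_m)'=Pu$ is the output distribution when $\pi=u$. Observing $Z=i$ moves the uniform prior $u$ to the posterior $u+w_i/k$.

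Since $LP=\sum_i\ell_ip_i'$, every $k\times m$ matrix $L$ satisfies
$$\sum_i\mu_i(\ell_i-u)'w_i=\sum_i\ell_i'(p_i-\mu_i\mathbf 1)=\operatorname{tr}(LP)-\mathbf 1'LPu. \tag{3.2}$$
This identity will give both the lower bound and its attainment.

Following CN, let
$$f(x)=\frac{k^2(x\gamma^2+k-x)}{(x\gamma+k-x)^2},\qquad 0\le x\le k.$$
We have $f(0)=f(k)=k$ and
$$f'(x)=\frac{k^2(\gamma-1)^2\{k-(\gamma+1)x\}}{(x\gamma+k-x)^3}.$$
Thus $f$ increases strictly up to $k/(\gamma+1)$ and then decreases strictly. In particular, $f(x)>k$ for $0<x<k$. Let $q$ be the smallest maximizer of $f$ on $\{0,1,\ldots,k\}$. Then $1\le q\le k-1$, and $q$ is whichever of $\lfloor k/(\gamma+1)\rfloor$ and $\lceil k/(\gamma+1)\rceil$ gives the larger value of $f$, with ties going to the former. This is the $q$ of CN.

**Lemma 3.1.** *If $P\in\mathcal C_\gamma$, then $\|w_i\|^2\le f(q)-k$ for every $i$. If $p_i$ is proportional to a vector with $t$ entries equal to $\gamma$ and the others equal to 1, then $\|w_i\|^2=f(t)-k$.*

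*Proof.* By (3.1),
$$k+\|w_i\|^2=\|\mathbf 1+w_i\|^2=\frac{k^2\|p_i\|^2}{(\mathbf 1'p_i)^2}.$$
The last ratio is unchanged by rescaling $p_i$, and it equals $f(t)$ at a vertex of the cube $[1,\gamma]^k$ with $t$ entries equal to $\gamma$. This proves the second assertion. It also shows that the convex function $x\mapsto k\|x\|-\sqrt{f(q)}\,\mathbf 1'x$ is nonpositive at every vertex, and hence on the whole cube. By (1.1), $p_i$ divided by its smallest entry lies in the cube, which proves the first assertion. □

**Definition 3.1.** For an integer $t$ with $1\le t\le k-1$, the *$t$-subset design* $P_t$ has one output for each $t$-element set $B\subset\{1,\ldots,k\}$. Its entries are $p_{Bj}=\gamma s_t$ for $j\in B$ and $p_{Bj}=s_t$ for $j\notin B$, where $s_t$ makes the common column sum equal to 1. The associated matrix $L_t$ has columns
$$\ell_B=u+c_tw_B,\qquad c_t=\frac{k-1}{f(t)-k}. \tag{3.3}$$

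**Lemma 3.2.** *For $1\le t\le k-1$, we have $L_tP_t=I$, $P_t\in\mathcal C^1_\gamma$ and*
$$R(P_t,L_t;\pi)=\frac{(k-1)^2}{f(t)-k}-\|\pi-u\|^2\qquad\text{for all }\pi. \tag{3.4}$$

*Proof.* Let $G=L_tP_t=\sum_B\ell_Bp_B'$. Relabeling the categories merely permutes the terms of this sum. So, $G$ has a common diagonal entry and a common off-diagonal entry. Its columns add to 1, because those of $L_t$ and $P_t$ do. As $\|w_B\|^2=f(t)-k$ for every $B$, (3.2) gives
$$\operatorname{tr}G-1=c_t\{f(t)-k\}=k-1.$$
Hence the diagonal entry is 1, and the column sums force the off-diagonal entry to be 0. Thus $G=I$.

It follows that $P_t$ has rank $k$. Its rows are distinct and have equal sums, so no two are proportional, and $P_t\in\mathcal C^1_\gamma$. Finally, $\|\ell_B-u\|^2=(k-1)^2/\{f(t)-k\}$ for every $B$, and (2.1) gives (3.4). □

**Theorem 3.1** (CN, Theorem 3.3). *For all $k\ge2$, $\gamma>1$ and $n\ge1$, the strategy $(P_q,L_q)$ is minimax among linear unbiased LDP strategies:*
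$$\inf_{P\in\mathcal C_\gamma}\ \inf_{L:\,LP=I}\ \sup_\pi R(P,L;\pi)=\sup_\pi R(P_q,L_q;\pi)=\frac{(k-1)^2}{f(q)-k}. \tag{3.5}$$
*The same holds with $\mathcal C^1_\gamma$ in place of $\mathcal C_\gamma$.*

*Proof.* Let $P\in\mathcal C_\gamma$ and $LP=I$. Then the right side of (3.2) is $k-1$. By the Cauchy–Schwarz inequality, (2.1) and Lemma 3.1,
$$(k-1)^2\le\Big(\sum_i\mu_i\|\ell_i-u\|^2\Big)\Big(\sum_i\mu_i\|w_i\|^2\Big)\le R(P,L;u)\,\{f(q)-k\}. \tag{3.6}$$
So, the maximum risk of $(P,L)$ is at least $(k-1)^2/\{f(q)-k\}$. By Lemma 3.2, $(P_q,L_q)$ has exactly this maximum risk, and $P_q$ belongs to both classes. □

**Remark 3.1.** CN write their estimator as $(P'D^{-1}P)^{-1}P'D^{-1}\hat\lambda$, with $P=P_t$ and $D=\operatorname{diag}(\mu_B)$. It is the same as ours. Indeed, put $A=c_tI+(u-c_t\mathbf 1)u'$. Since $u'p_B=\mu_B$, (3.3) reads $\ell_B=Ap_B/\mu_B$, that is, $L_t=AP'D^{-1}$. Now $L_tP=I$ forces $A=(P'D^{-1}P)^{-1}$.

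**Remark 3.2.** The two other theorems in Section 3 of CN also follow. By (3.4) and (3.6), $(P_q,L_q)$ minimizes the risk at $u$, which is their Theorem 3.1. When $P=P_t$, (3.6) holds with $f(t)$ in place of $f(q)$. So, $L_t\hat\lambda$ is a minimax linear unbiased estimator under $P_t$, which is their Theorem 3.2.

We now compare this proof with earlier ones. For the lower bound, CN derive the locally best linear estimator for an arbitrary design. They then identify the dominant eigenvalue of $P'D^{-1}P$, bound its trace and apply Schur-convexity to the other eigenvalues. For attainment, they use a spectral decomposition, count subsets according to how they meet a given pair of categories, and invert the resulting matrix. We have kept two of their observations and proved them above: the evaluation and maximization of $f$ for two-valued rows (their Lemma 3.1), and the equal lengths of the columns of $L_t$ (their Lemma 3.4). All the other steps are replaced by the two uses of (3.2).

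Paterson and Stinson (2026) mainly follow CN in their discussion of optimality. Pan (2026) reduces to two-valued designs, averages over permutations, solves a least squares problem and again works with the eigenvalues of $P'D^{-1}P$. Park et al. (2024) obtain the finite-sample bound by a replication argument, which rests on the sharp asymptotic lower bound of Ye and Barg.

The closest work in method is Shvets (2026), who studies Rényi privacy and refers to Park et al. for the LDP result. He uses the posterior coordinates (3.1). His Theorem 3.1 gives the risk for every permutation invariant design with $k\ge3$, and so includes formula (3.4). That theorem defines the estimator through an inverse information matrix, and compares designs by symmetrization and an eigenvalue inequality. He also uses a score identity at the uniform distribution to treat general unbiased estimators. Our proof needs neither the information matrix nor the symmetrization.

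We do not claim the individual tools as new. The first inequality in (3.6) is a trace form of the Cramér–Rao inequality, which needs no differentiation here because the estimator is linear. Gill and Levit (1995) use the Cauchy–Schwarz inequality in the same way for the multivariate van Trees inequality, and Barnes et al. (2020) use traces of Fisher information to obtain rates under LDP. The vertices of $[1,\gamma]^k$ underlie the extremal mechanisms of Kairouz et al. (2016) and Ye and Barg (2018). Our contribution is the reduction of the whole of Theorem 3.1 to the identity (3.2) and a bound on a single row.

## 4. Nonlinear Estimators and Interactive Mechanisms

In a *sequentially interactive* mechanism (Duchi et al., 2018), the design applied to the $r$th respondent may depend on the earlier outputs $Z_1,\ldots,Z_{r-1}$. We require each of these designs to belong to $\mathcal C_\gamma$, so all output spaces are finite. CN ask in their final section for exact minimax methods in this setting. Under unbiasedness, the answer follows from our proof and the familiar additivity of Fisher information (see, e.g., Barnes et al., 2020), which we verify directly.

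**Theorem 4.1.** *Apply a sequentially interactive mechanism with designs in $\mathcal C_\gamma$ to $n$ independent draws from $\pi$. If $\hat\pi=\hat\pi(Z_1,\ldots,Z_n)\in\mathbb R^k$ is unbiased for every $\pi$, then*
$$nE_u\|\hat\pi-u\|^2\ge\frac{(k-1)^2}{f(q)-k}.$$
*Consequently, $(P_q,L_q)$ remains minimax among all such mechanisms and unbiased estimators.*

*Proof.* Let $W_r=(W_{r1},\ldots,W_{rk})'$ be the vector $w_i$ of (3.1) for the design used at step $r$ and the output $i=Z_r$. Put $T=\sum_rW_r$. Multiplying the successive conditional probabilities of an output sequence $z$, we get
$$\Pr\nolimits_\pi(z)=\Pr\nolimits_u(z)\prod_{r=1}^n\{1+\pi'W_r(z)\}.$$
Take $\pi=(1-s)u+se_j$, where $0\le s\le1$ and $e_j$ is the $j$th unit vector. Then $\pi'W_r=sW_{rj}$. As the probabilities add to 1 and $\hat\pi$ is unbiased,
$$E_u\prod_r(1+sW_{rj})=1,\qquad E_u\Big[\Big(\hat\pi_j-\frac1k\Big)\prod_r(1+sW_{rj})\Big]=s\Big(1-\frac1k\Big).$$
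Both are polynomial identities in $s$. Compare the coefficients of $s^2$ in the first and of $s$ in the second, and add over $j$. This gives
$$\sum_{r<v}E_u[W_r'W_v]=0,\qquad E_u[(\hat\pi-u)'T]=k-1.$$
By the first equality and Lemma 3.1, $E_u\|T\|^2=\sum_rE_u\|W_r\|^2\le n\{f(q)-k\}$. The Cauchy–Schwarz inequality applied to the second equality now gives the stated bound. By Lemma 3.2, that bound is the maximum risk of $(P_q,L_q)$. □

## 5. Discussion

The proof explains the form of the minimax strategy. Privacy limits how far one output can move the uniform prior, and every output of the $q$-subset design moves it by the largest permitted Euclidean distance. The estimator (3.3) stretches each such move by the one factor that removes the bias. It is therefore exactly the equality case of (3.6).

Unbiasedness cannot be dropped from Theorem 3.1 or Theorem 4.1. For instance, the constant estimator $u$ has normalized risk less than $n$, whereas the value in (3.5) tends to infinity as $\gamma\downarrow1$. Our results do not address exact finite-sample minimaxity among biased estimators or under other loss functions.
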